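# Oracle Limits of Width Relaxations: Tight Trade-offs for Sparse Submodular Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

A width relaxation multiplies every budget of a packing problem by a factor $\gamma\ge1$. Bjorck et al. used it to maximize a monotone submodular function under $k$-column-sparse constraints with few oracle calls. We determine what such a relaxation can achieve. Suppose that every item fits the original budgets, and that an algorithm using width $\gamma$ is compared with the optimum at width $\lambda\in[1,\gamma]$. The best approximation ratio attainable with polynomially many value oracle calls is
$$\Theta\Big(1+\frac{\lambda}{\gamma}\,k^{1/\lfloor\gamma\rfloor}\Big).$$
The upper bound follows from known rounding methods. The lower bound is our contribution. It needs no complexity assumption, and it holds when the algorithm sees all constraints and has unlimited computing time. The hard instances combine $k$-dimensional matching constraints, built from a low-degree test, with matroid rank objectives.

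## Introduction

Planning problems often combine explicit budgets with an objective that is expensive to evaluate. In biocontrol, the costs of releasing predators are known, while the benefit of a plan must be simulated. Bjorck et al. (2017) model this as submodular maximization under $m$ packing constraints, where each of $n$ items appears in at most $k$ constraints. They measure complexity in oracle calls. Their algorithm enlarges the budgets by a factor $O(\log m)$, solves the enlarged problem within a constant factor, and discards items to restore feasibility. It obtains ratio $O(k\log m)$ with $O(n^2)$ calls.

How much extra width is needed, and what is lost when less is available? Known hardness results do not answer this in terms of oracle calls. They concern linear objectives, which can be learned exactly with $n$ calls, so they do not limit a planner who can solve integer programs but can afford few simulations. Integrality gaps do not limit such a planner either.

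We show that unlimited computation improves the worst-case ratio by only a constant factor. Our contributions are 1) **an unconditional lower bound that is tight up to constants for every sparsity and width**, including $\Omega(k)$ for explicit $k$-dimensional matching constraints. 2) **The width needed for a constant ratio with polynomially many calls.** The $O(\log m)$ width in Theorem 2 of Bjorck et al. is optimal for the guarantee stated there, which compares with the relaxed optimum. For comparison with the original optimum, the threshold is $\Theta(\log m/\log\log m)$. 3) **A method that turns a low-degree test into an oracle lower bound** without hiding the constraints.

## Problem Formulation

### Sparse Packing with a Value Oracle

An instance of SUBSPPACK consists of a set $U$ of $n$ items, a matrix $A\in[0,1]^{m\times n}$ with at most $k$ nonzero entries per column, and a monotone submodular function $f$ with $f(\emptyset)=0$. Budgets are scaled to one, and we identify sets with their indicator vectors. Write
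$$\mathrm{OPT}_\lambda=\max\{f(X):X\subseteq U,\ AX\le\lambda\}.$$

A 0/1 matrix is a **$k$-dimensional matching matrix** if its rows split into $k$ classes such that each column has exactly one 1 in each class. An integer-valued monotone submodular function with $0\le f(X)\le|X|$ is a **matroid rank function**.

### Problem Definition

An algorithm receives $A$ and may ask for $f(S)$ on any sets $S$, feasible or not. It may be adaptive and randomized. Only its oracle calls are counted.

**Definition 1** *Let $1\le\lambda\le\gamma$. An algorithm has $(\lambda,\gamma)$-ratio $\alpha\ge1$ if, on every instance, its output satisfies $AX\le\gamma$ and $\mathbb E f(X)\ge\mathrm{OPT}_\lambda/\alpha$.*

The original problem is $\lambda=\gamma=1$. The $\gamma$-width relaxation is $\lambda=\gamma$. The case $\lambda=1$ measures the benefit of overspending.

## Lower Bounds

### A Hidden Codeword Scheme

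We design the constraints so that each low-degree polynomial gives a large feasible set. Conversely, every set that fits the enlarged budgets will be covered by the items of a few polynomials, apart from a small remainder.

The objective gives small value to the items of each polynomial, except for a few hidden ones. One oracle call can exclude only a short list of candidates. An algorithm that has not found a hidden polynomial therefore collects little more than the remainder.

Theorem 2 gives this construction and Theorem 3 gives a matching algorithm. Together they yield the following results, proved at the end of the section.

**Theorem 1** *For all $k\ge1$ and $1\le\lambda\le\gamma$, the best $(\lambda,\gamma)$-ratio for SUBSPPACK with polynomially many oracle calls is*
$$\Theta\big(1+(\lambda/\gamma)\,k^{1/\lfloor\gamma\rfloor}\big),$$
*with absolute implied constants. The lower bound holds for matroid rank objectives and $k$-dimensional matching matrices, even if the polynomial depends on $k,\lambda,\gamma$. For each fixed $c$, it also holds against $\exp(O(\log^c n))$ calls, with a constant depending only on $c$.*

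Thus a constant ratio requires width $\Theta(\log k)$ when $\lambda=\gamma$, and width $\Theta(\log k/\log\log k)$ when $\lambda=1$. The same thresholds hold in terms of $m$.

**Corollary 1** *Suppose an algorithm makes $\mathrm{poly}(n+m)$ oracle calls and uses width $\gamma=\gamma(m)$ on all instances with $m$ constraints. A constant $(\gamma,\gamma)$-ratio requires $\gamma=\Omega(\log m)$. A constant $(1,\gamma)$-ratio requires $\gamma=\Omega(\log m/\log\log m)$. Widths of these orders suffice.*

### Labels, Lists and Objectives

We need three propositions, whose proofs are in the Appendix. The first will limit the number of labels that a solution can use at a vertex.

**Proposition 1** *Let $q$ be prime, $B\ge1$ an integer, $L=2B+2$, and $|\Sigma|\le q^{T/2}$. There are maps $\phi_1,\dots,\phi_T:\Sigma\to\mathbb F_q^B$ such that, among any $L$ distinct elements of $\Sigma$, some $B+1$ have affinely independent images under some $\phi_t$.*

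The second uses the following published result. A *line table* assigns to each affine line $\ell\subseteq\mathbb F_Q^M$ a polynomial $a_\ell$ of degree at most $d$ on $\ell$.

**Line-point theorem** (Harsha et al. 2024, Theorem 1.5). *There is an absolute constant $\tau\in(0,1]$ with the following property. Let $(d/Q)^\tau<\epsilon<1$. Suppose a function $g:\mathbb F_Q^M\to\mathbb F_Q$ and a line table satisfy $\Pr_{\ell,\,x\in\ell}[g(x)=a_\ell(x)]\ge p>\epsilon$. Then $g$ agrees with a polynomial of total degree at most $d$ on at least a $p-\epsilon$ fraction of the points.*

Fix an integer $d\ge2$, a prime $q\ge5$, and integers $B\ge1$ and $M\ge2$. Constants in the construction depend only on $d$. Put $L=2B+2$ and $\sigma=\min\{\tau/2,1/4\}$. For a sufficiently large constant $C_0$, choose a prime $Q$ with
$$(C_0qB)^{6/\sigma}\le Q\le2(C_0qB)^{6/\sigma},$$
and set $\epsilon=Q^{-\sigma}$. Let $\mathcal P$ be the set of $M$-variate polynomials over $\mathbb F_Q$ of total degree at most $d$. Then $\epsilon>(d/Q)^\tau$, and
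$$\epsilon^{-1/2}\ge(C_0qB)^3,\qquad \epsilon^2Q\ge(C_0qB)^{12},\qquad \ln|\mathcal P|\le(M+1)^d\ln Q\le Q^{M-1}.\tag{1}$$
By the Schwartz–Zippel lemma, distinct members of $\mathcal P$ agree on at most a $d/Q$ fraction of the points.

**Proposition 2** *Let $w:\mathbb F_Q^M\times\mathbb F_Q\to[0,1]$ satisfy $\sum_b w(x,b)\le L$ for every $x$. There is $J\subseteq\mathcal P$ with $|J|\le2L/\epsilon$ such that*
$$\mathbb E_\ell\ \max_{a\notin J|_\ell}\ \mathbb E_{x\in\ell}\,w(x,a(x))\le5L\epsilon .$$
*Here $a$ ranges over polynomials of degree at most $d$ on $\ell$, and $J|_\ell$ is the set of restrictions of members of $J$.*

The third is a version of the matroid construction of Balcan and Harvey (2011) that needs only a bound on pairwise intersections.

**Proposition 3** *Let $\beta,\kappa,W,j_0$ be positive integers with $2j_0\kappa\le\beta$ and $\beta j_0\ge2W$. Let $(R_P)_{P\in\mathcal P}$ be subsets of $U$ whose pairwise intersections have size at most $\kappa$. Write $R_J=\bigcup_{P\in J}R_P$ and $h(j)=\beta j-\kappa\binom j2$. For every $H\subseteq\mathcal P$,*
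$$f_H(S)=\min\Big\{W,\ \min_{J\subseteq\mathcal P\setminus H,\ |J|\le j_0}\big(h(|J|)+|S\setminus R_J|\big)\Big\}\tag{2}$$
*is a matroid rank function. Moreover, $\beta j/2\le h(j)\le\beta j$ for integers $0\le j\le2j_0$.*

### Hard Instances for Sparse Packing

**Theorem 2** *For each integer $d\ge2$ there is $C\ge1$ such that the following holds for all primes $q\ge5$ and integers $B\ge1$, $M\ge2$. There is a $k$-dimensional matching matrix $A$ with*
$$k\le(Cq)^B,\qquad (qB)^M\le n\le(qB)^{CM},\qquad m\le kn,$$
*a positive integer $N$, and a distribution over matroid rank functions $f$, such that:*

*(a) Every $f$ in the support has $\mathrm{OPT}_\lambda\ge\lambda N/6$ for all $1\le\lambda<B+1$.*

*(b) Every algorithm that makes at most $n^{M^{d-1}/C}$ oracle calls and returns a set with $AX\le B$ has $\mathbb Ef(X)\le CBN/q$.*

**Proof.** We construct a random matrix, fix an outcome with two properties, and then choose the objective.

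**Items.** Create $Q$ *left vertices* for each line of $\mathbb F_Q^M$, and $(Q^M-1)/(Q-1)$ *right vertices* for each point. Each side has
$$V=Q^M(Q^M-1)/(Q-1)$$
vertices. Each vertex has $q$ *slots*, indexed by $\mathbb F_q$. Put $N=qV$, and write $\ell(u)$ for the line of a left vertex $u$.

An item is a triple $(u,a,i)$, where $u$ is a left vertex, $a$ is a polynomial of degree at most $d$ on $\ell(u)$, and $i\in\mathbb F_q$. The item uses slot $i$ of $u$, with *label* $a$.

Independently for every item, choose a uniform point $x\in\ell(u)$, a uniform right vertex $v$ of $x$, and a uniform slot of $v$. The item also uses this slot, with label $a(x)$. Items that differ only in their label receive independent choices as well.

**Constraints.** Identify the possible labels at each vertex with a subset of one set $\Sigma$ of size $Q^{d+1}$. Apply Proposition 1 with
$$T=\lceil2(d+1)\log_qQ\rceil=O(B).$$
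Create a row $(v,t,y,z)$ for each vertex $v$ on either side, each $t\le T$, each $y\in\mathbb F_q^B$ and each $z\in\mathbb F_q$. An item using slot $i$ of $v$ with label $a$ has a 1 in this row exactly when
$$z=\langle\phi_t(a),y\rangle+i.\tag{3}$$
All other entries are zero.

Each item has exactly one 1 for each choice of side, $t$ and $y$. Hence $A$ is a $k$-dimensional matching matrix with $k=2Tq^B\le(Cq)^B$. We have $n=NQ^{d+1}$ and $m=kN$. The stated size bounds follow from $Q^M\le V\le Q^{2M}$ and $qB\le Q\le(qB)^{O(1)}$.

Equation (3) has two consequences.

- Items with the same label and different slots at $v$ share no row of $v$.
- A set with $AX\le B$ uses fewer than $L$ labels at each vertex.

For the second, suppose $L$ labels occur at $v$. Proposition 1 gives $B+1$ items and an index $t$ for which the equations (3), in the $B+1$ unknowns $(y,z)$, have an invertible coefficient matrix. Their common solution is a row of load at least $B+1$.

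**Every polynomial gives a large feasible set.** For $P\in\mathcal P$, define
$$R_P=\{(u,P|_{\ell(u)},i):u\text{ a left vertex},\ i\in\mathbb F_q\}.$$
This set has $N$ items. A uniform point of a uniform line is uniform, so distinct polynomials coincide on at most a $d/Q$ fraction of the lines. Thus
$$|R_P\cap R_{P'}|\le\kappa:=dN/Q\qquad(P\ne P').\tag{4}$$

Fix $P$. Each of the $N$ right slots receives one item of $R_P$ in expectation. By independence, it receives none with probability at most $1/e$. Changing one item's choice changes the number of occupied slots by at most one. The bounded differences inequality shows that fewer than $N/2$ slots are occupied with probability at most $e^{-N/30}$.

By (1) and a union bound, with probability greater than $1/2$ every $R_P$ occupies at least $N/2$ right slots. Keep one item of $R_P$ from each occupied right slot, and call the result $O_P$. At every vertex, these items have the same label and distinct slots. Therefore
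$$|O_P|\ge N/2\quad\text{and}\quad AO_P\le1\qquad\text{for all }P\in\mathcal P.\tag{5}$$

**Relaxed solutions are nearly covered by few polynomials.** A *list system* $\Lambda$ assigns fewer than $L$ labels to every vertex. There are at most $Q^{2(d+2)LV}$ list systems. Fix one before making the random choices.

Let $w(x,b)$ be the fraction of right vertices of $x$ whose list contains $b$. Proposition 2 gives a set $J=J(\Lambda)$, which does not depend on the random choices. Let $Z_\Lambda$ count the items outside $R_J$ whose labels at both ends belong to the respective lists.

Consider an item $(u,a,i)\notin R_J$ with $a\in\Lambda(u)$. It has $a\notin J|_{\ell(u)}$, and it is counted with probability $\mathbb E_{x\in\ell(u)}w(x,a(x))$. There are at most $qL$ such items for each $u$. Thus $Z_\Lambda$ is a sum of independent indicators with mean at most $5qL^2\epsilon V$.

Put $K=(4d+10)LV/\sigma$. By (1), $5eqL^2\epsilon\le\epsilon^{1/2}$. The Chernoff bound gives
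$$\Pr[Z_\Lambda\ge K]\le\Big(\frac{e\,\mathbb EZ_\Lambda}{K}\Big)^K\le\epsilon^{K/2}=Q^{-(2d+5)LV}.$$
So with probability at least $1-Q^{-LV}$, we have $Z_\Lambda<K$ for every $\Lambda$. Fix an outcome for which this and (5) both hold. The matrix $A$ is now fixed.

The labels used by any set with $AX\le B$ form a list system. Consequently, every such $X$ has a set $J$ with
$$|J|\le2L/\epsilon\quad\text{and}\quad|X\setminus R_J|<K.\tag{6}$$

**The objective.** Set
$$W=BN,\qquad\beta=\lceil\epsilon V\rceil,\qquad j_0=\lceil2Bq/\epsilon\rceil .$$
The number $\kappa$ is an integer because $Q$ divides $V$. We have $\beta j_0\ge2W$, and (1) gives
$$2j_0\kappa\le\frac{6dBq^2V}{\epsilon Q}\le\epsilon V\le\beta.$$
Proposition 3 therefore applies. Our random objective is $f_H$, where $H$ is a uniform $B$-element subset of $\mathcal P$.

**Proof of (a).** Let $b=\lfloor\lambda\rfloor$, and let $O$ be the union of the sets $O_P$ for $b$ members $P$ of $H$. By (4) and (5),
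$$AO\le b,\qquad |O|\ge bN/2-\tbinom b2\kappa\ge bN/3 .$$
Every $J$ allowed in (2) is disjoint from $H$. Since $b\le j_0$,
$$|O\cap R_J|\le b|J|\kappa\le\beta|J|/2\le h(|J|).$$
Also $|O|\le W$. Hence $f_H(O)=|O|\ge\lambda N/6$.

**Proof of (b).** We compare $f_H$ with $f_\emptyset$. Since $q\ge5$, we have $2L/\epsilon\le j_0$, so the set $J$ in (6) is allowed in the definition of $f_\emptyset$. As $\beta\le2\epsilon V$, every $X$ with $AX\le B$ satisfies
$$f_\emptyset(X)\le2L\beta/\epsilon+K\le4LV+K=O(BN/q).\tag{7}$$

For each set $S$, fix a minimizer $J_S$ in the definition of $f_\emptyset(S)$, taking $J_S=\emptyset$ if $f_\emptyset(S)=W$. Always $f_\emptyset\le f_H\le W$. Therefore $f_H(S)=f_\emptyset(S)$ whenever $H\cap J_S=\emptyset$.

Consider an algorithm making at most $r=|\mathcal P|/Q$ calls. Fix its random choices and run it on $f_\emptyset$. Its queries and its output determine at most $r+1$ sets $J_S$, independently of $H$. The probability that $H$ meets any of them is at most
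$$\frac{(r+1)j_0B}{|\mathcal P|}\le\frac{6B^2q}{\epsilon Q}\le\frac1q .$$
If $H$ meets none, the run on $f_H$ is identical and its output has the value bounded in (7). Otherwise the value is at most $W=BN$. Averaging over $H$ and the random choices gives expected value $O(BN/q)$.

Finally,
$$r=Q^{\binom{M+d}{d}-1}\ge Q^{M^d/d!},\qquad n\le Q^{2M+d+2}\le Q^{(d+3)M}.$$
So $r\ge n^{M^{d-1}/C}$ once $C\ge(d+3)\,d!$. ∎

### A Matching Rounding Algorithm

The algorithm below is that of Bansal et al. (2012), who prove the case $\lambda=\gamma$. We adjust its sampling rate to cover $\lambda<\gamma$. The tail estimate uses the symmetric polynomial method of Schmidt, Siegel, and Srinivasan (1995).

**Theorem 3** *SUBSPPACK has a randomized polynomial-time algorithm with $(\lambda,\gamma)$-ratio $O(1+(\lambda/\gamma)k^{1/\lfloor\gamma\rfloor})$.*

**Proof.** Let $B=\lfloor\gamma\rfloor$, and let $F$ be the multilinear extension of $f$. Continuous greedy (Calinescu et al. 2011) finds in polynomial time a point $x\in[0,1]^n$ with $Ax\le\lambda$ and $\mathbb EF(x)\ge\mathrm{OPT}_\lambda/2$. Condition on $x$ and put
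$$p=\min\Big\{1,\frac{B}{4e\lambda k^{1/B}}\Big\}.$$
Form $S$ by sampling each item $i$ independently with probability $px_i$. Keep $i\in S$ if, in every row $j$ with $A_{ji}>0$, the sampled entries of size at least $A_{ji}$ sum to at most $\gamma$. Let $X$ be the set of kept items. Considering the smallest positive kept entry in each row shows that $AX\le\gamma$.

Condition on $i\in S$ and fix a row with $a=A_{ji}>0$. Consider the other sampled items whose entry in this row is at least $a$. Let $Y$ be the sum, over ordered $B$-tuples of distinct such items, of the product of their entries. Independence gives $\mathbb EY\le(p\lambda)^B$.

If this row rejects $i$, those entries sum to more than $B-a\ge B-1$. After removing any $s\le B-2$ of them, the rest sum to more than $B-1-s$. After removing any $B-1$, the rest sum to more than $1-a\ge0$. They are then nonempty, so they sum to at least $\max\{a,1-a\}\ge1/2$. Summing over the tuple one coordinate at a time gives $Y\ge(B-1)!/2$. By Markov's inequality, the row rejects $i$ with probability at most
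$$\frac{2B(p\lambda)^B}{B!}\le\Big(\frac{2ep\lambda}{B}\Big)^B\le\frac1{2k}.$$
Thus $\Pr[i\in X\mid i\in S]\ge1/2$.

Let $\Delta_i$ be the marginal value of $i$ with respect to $S\cap\{1,\dots,i-1\}$. Submodularity gives $f(X)\ge\sum_{i\in X}\Delta_i$. Given $i\in S$, both $\Delta_i$ and the indicator of $i\in X$ are nonnegative decreasing functions of the other sampling decisions. Harris's inequality and the concavity of $F$ along nonnegative directions yield
$$\mathbb Ef(X)\ge\tfrac12\,\mathbb E\sum_{i\in S}\Delta_i=\tfrac12F(px)\ge\tfrac p2F(x).$$
The ratio is at most $4/p$, and $B\ge\gamma/2$. ∎

**Proof of Theorem 1.** Theorem 3 gives the upper bound. For the lower bound, take $d=2$ and $B=\lfloor\gamma\rfloor$. If $k^{1/B}<10C$, the claimed bound is a constant and there is nothing to prove. Otherwise choose a prime $q$ between $k^{1/B}/(2C)$ and $k^{1/B}/C$.

The matrices of Theorem 2 then have at most $k$ classes of rows, and we can duplicate classes to get exactly $k$. For these 0/1 matrices, $AX\le\gamma$ is equivalent to $AX\le B$. As $M$ grows, $n^{M/C}$ exceeds every fixed polynomial in $n+m$. Parts (a) and (b) force a ratio of at least
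$$\frac{\lambda q}{6CB}\ge\frac{\lambda\,k^{1/B}}{12C^2\gamma}.$$
Every ratio is also at least one, which gives the bound.

For the last statement, take an integer $d>\max\{c,1\}$. With $q$ and $B$ fixed we have $M=\Theta(\log n)$, so $n^{M^{d-1}/C}=\exp(\Omega(\log^dn))$. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 3 and $k\le m$.

For necessity, let the ratio be $\alpha$, take $d=2$, and let $m$ be large. We may assume $B=\lfloor\gamma(m)\rfloor\le\log m$. Choose a prime $q\in(6C\alpha,12C\alpha]$ if $\lambda=\gamma$, and $q\in(6C\alpha B,12C\alpha B]$ if $\lambda=1$. In both cases $\lambda q/(6CB)>\alpha$. Set
$$M=\Big\lfloor\frac{\log m}{2C\log(qB)}\Big\rfloor=\Omega\Big(\frac{\log m}{\log\log m}\Big).$$
The instance of Theorem 2 has $m^{1/(4C)}\le n\le\sqrt m$.

If $(Cq)^B\le\sqrt m$, it has at most $m$ rows, and we pad it with zero rows. Attaining ratio $\alpha$ then takes more than $n^{M/C}=m^{\omega(1)}$ calls, a contradiction. Hence $B>\log m/(2\log(Cq))$. Substituting $q=O(1)$ and $q=O(\log m)$ gives the two bounds. ∎

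## Related Work

Bansal et al. (2012) give an $O(k^{1/\lfloor\gamma\rfloor})$ approximation at width $\gamma$ and a matching integrality gap for the natural linear program. Theorem 1 shows that this gap limits every algorithm with polynomially many oracle calls.

At width one, Bjorck et al. cite the $\Omega(k/\log k)$ hardness of set packing (Hazan, Safra, and Schwartz 2006). Under complexity assumptions, this has been raised for large $k$ to nearly $k/12$ (Lee, Svensson, and Thiery 2024), $k/8$ (Minzer and Zheng 2025) and $k/4$ (arXiv:2612.06893). Our constant is smaller than these, but our bound is unconditional and survives unlimited computation. Conditional width-dependent bounds in terms of instance size are known for packing programs (Chekuri and Khanna 2004) and for routing with congestion (Chuzhoy et al. 2007).

The classical oracle bound for monotone maximization under an explicit cardinality constraint is the constant $e/(e-1)$ (Nemhauser and Wolsey 1978). The growing bounds of Badanidiyuru and Vondrák (2014) and of Bruggmann and Zenklusen (2017) rely on hiding the feasible sets behind a second oracle.

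Our construction borrows several ideas. The gadget (3) extends the affine line gadget of Lee, Svensson, and Thiery to higher dimensions and larger alphabets. Random sparsification of a test is used there and by Lee and Manurangsi (2024). We sample separately for each label, so that the remainder in (6) grows only linearly with the width. Proposition 2 follows the standard passage from agreement to list decoding in low-degree testing. The idea of independently lowering the ranks of many nearly disjoint sets is due to Balcan and Harvey (2011).

## Conclusions

We have determined, up to constant factors, the trade-off between width and approximation for sparse submodular packing with polynomially many oracle calls. The logarithmic width of Bjorck et al. is necessary for their constant-factor guarantee on the relaxed problem. Their overall ratio can be improved by a factor of at most $O(\log m)$, whatever solver is available.

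The lower bounds concern general oracle objectives, as their algorithm does. We do not prove them for the particular functions that arise from predator-prey cascades. We also leave open whether the number of calls in the lower bound can be made exponential in a power of $n$.

## Appendix

**Proof of Proposition 1.** Choose all values $\phi_t(a)$ independently and uniformly. A collection of points in $\mathbb F_q^B$ contains $B+1$ affinely independent points unless it lies in an affine hyperplane. There are at most $q^{B+1}$ such hyperplanes. A fixed set of $L$ labels therefore fails for one $t$ with probability at most $q^{B+1-L}=q^{-L/2}$, and for all $t$ with probability at most $q^{-TL/2}$. There are fewer than $|\Sigma|^L\le q^{TL/2}$ such sets, so some choice works for all of them. ∎

**Proof of Proposition 2.** Let
$$J=\{P\in\mathcal P:\mathbb E_xw(x,P(x))\ge\epsilon\}.$$
Suppose $J$ contains $j=\lfloor2L/\epsilon\rfloor+1$ distinct members. By (1), $jd/Q\le\epsilon$. Inclusion-exclusion on their graphs, weighted by $w$, gives
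$$L\ge j\epsilon-\binom j2\frac dQ\ge\frac{j\epsilon}2>L,$$
a contradiction. Hence $|J|\le2L/\epsilon$.

Obtain $w'$ from $w$ by setting it to zero on the graphs of the members of $J$. Then $\mathbb E_xw'(x,P(x))\le\epsilon$ for every $P\in\mathcal P$. For each line, let $a_\ell$ maximize $\mathbb E_{x\in\ell}w'(x,a(x))$ over polynomials $a$ of degree at most $d$.

Choose a random function $g$, independently at each point. Give $g(x)$ the value $b$ with probability $w'(x,b)/L$, and with the remaining probability give it a uniform value. The expected agreement of $g$ with any $P\in\mathcal P$ is at most $\epsilon/L+1/Q\le\epsilon$. By Hoeffding's inequality and (1), the probability that some $P$ has agreement above $2\epsilon$ is at most
$$|\mathcal P|\exp(-2\epsilon^2Q^M)\le e^{-Q}\le\epsilon .$$
Outside this event, the line-point theorem gives $\Pr_{\ell,x\in\ell}[g(x)=a_\ell(x)]\le3\epsilon$. Taking the expectation over $g$,
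$$\frac1L\,\mathbb E_\ell\mathbb E_{x\in\ell}w'(x,a_\ell(x))\le4\epsilon .$$

A polynomial $a\notin J|_\ell$ agrees with each member of $J$ on at most $d$ points of $\ell$. Replacing $w'$ by $w$ therefore increases its average by at most $d|J|/Q\le L\epsilon$. This gives the bound $5L\epsilon$. ∎

**Proof of Proposition 3.** For $j\le2j_0$ we have $\kappa(j-1)\le\beta$, which gives the bounds on $h$. The function $f_H$ is monotone, integer-valued and nonnegative. Taking $J=\emptyset$ shows that $f_H(S)\le|S|$.

It remains to prove
$$f_H(S)+f_H(S')\ge f_H(S\cup S')+f_H(S\cap S').$$
If either term on the left equals $W$, this follows from monotonicity and $f_H\le W$. Otherwise let $J,J'$ be minimizers for $S,S'$, and write $\Phi(S,J)=h(|J|)+|S\setminus R_J|$. Checking one item at a time gives
$$|S\setminus R_J|+|S'\setminus R_{J'}|\ge|(S\cup S')\setminus R_{J\cup J'}|+|(S\cap S')\setminus(R_J\cap R_{J'})| .$$

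Put $a=|J\setminus J'|$ and $b=|J'\setminus J|$. An item of $R_J\cap R_{J'}$ outside $R_{J\cap J'}$ lies in $R_P\cap R_{P'}$ for some $P\in J\setminus J'$ and $P'\in J'\setminus J$. There are at most $\kappa ab$ such items. On the other hand,
$$h(|J|)+h(|J'|)-h(|J\cup J'|)-h(|J\cap J'|)=\kappa ab .$$
Combining these facts,
$$f_H(S)+f_H(S')\ge\Phi(S\cup S',J\cup J')+\Phi(S\cap S',J\cap J').$$
The last term is at least $f_H(S\cap S')$. If $|J\cup J'|\le j_0$, the preceding term is at least $f_H(S\cup S')$ by definition. If $j_0<|J\cup J'|\le2j_0$, it is at least $\beta j_0/2\ge W\ge f_H(S\cup S')$. ∎
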